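# STOCHASTIC CONVEX PROGRAMMING: CRITERIA FOR THE VALIDITY OF THE KUHN–TUCKER CONDITIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Rockafellar and Wets characterized the saddle points of a two-stage stochastic convex program by Kuhn–Tucker conditions involving a price for non-anticipativity. We let the decisions range over Banach spaces, with finite continuous convex data and a weak\* summable price, and give three necessary and sufficient criteria for this characterization to remain true. It holds over all probability spaces exactly when the first stage space has density at most $\aleph_1$ and the second stage space is separable. The remaining results assume the latter separability. If the first stage space has a Markushevich basis, the characterization holds over all complete probability spaces exactly when no continuous linear functional has more than $\aleph_1$ non-zero coordinates. Over a given complete probability space, it holds for all first stage spaces of density at most $\kappa$ exactly when the null sets have a certain covering property. For first stage decisions in $L^\infty[0,1]$ and Lebesgue measure, it is independent of ZFC.

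## 1. Introduction

The subject of this paper is the following stochastic program: choose $x_1\in E_1$ and $x_2\in\mathscr L^\infty(E_2)$ such that

$$x_1\in C_1,\qquad f_{1i}(x_1)\le 0\quad (i=1,\dots,m_1),\tag{1}$$

and almost surely (a.s.)

$$x_2(s)\in C_2,\qquad f_{2i}(s,x_1,x_2(s))\le0\quad (i=1,\dots,m_2),\tag{2}$$

with the least possible value of

$$f_{10}(x_1)+\int_S f_{20}(s,x_1,x_2(s))\,\sigma(ds).\tag{3}$$

The spaces $E_1$ and $E_2$ are real Banach spaces, and $\mathscr L^\infty(E_2)$ consists of the essentially bounded pointwise limits of simple functions on a probability space $(S,\Sigma,\sigma)$. Each $C_k\subset E_k$ is a non-empty closed convex set. All the functions $f_{1i}$ and $f_{2i}(s,\cdot,\cdot)$ are finite, convex and continuous. For every $x_1\in E_1$ and $x_2\in\mathscr L^\infty(E_2)$, the function $s\mapsto f_{2i}(s,x_1,x_2(s))$ is assumed to be measurable, summable if $i=0$, and essentially bounded if $i\ge1$. We allow $m_1=m_2=0$. 'Measurable' always refers to $\Sigma$, and a *null set* is any subset of a set of measure zero.

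Let $X_0$ be the set of decisions $x=(x_1,x_2)$ with $x_1\in C_1$ and $x_2(s)\in C_2$ a.s., and let $Y_0$ be the non-negative cone of $R^{m_1}\times\mathscr L^1(R^{m_2})$. Put

$$L_1(x_1,y_1)=f_{10}(x_1)+\sum_{i=1}^{m_1}y_{1i}f_{1i}(x_1),$$

$$L_2(s,x_1,x_2,y_2)=f_{20}(s,x_1,x_2)+\sum_{i=1}^{m_2}y_{2i}f_{2i}(s,x_1,x_2).$$

The *Lagrangian* is given on $X_0\times Y_0$ by

$$L(x,y)=L_1(x_1,y_1)+\int_S L_2(s,x_1,x_2(s),y_2(s))\,\sigma(ds).\tag{4}$$

It is $+\infty$ when $x\notin X_0$, and $-\infty$ when $x\in X_0$ and $y\notin Y_0$. A function $\rho:S\to E_1^*$ is *weak\* summable* if $\langle u,\rho(\cdot)\rangle$ is measurable and summable for each $u\in E_1$.

**Basic Kuhn–Tucker conditions**

(a) *$\bar x_1$ satisfies (1), $\bar y_1\ge0$, and $\bar y_{1i}f_{1i}(\bar x_1)=0$ for $i\ge1$;*

(b) *almost surely, $\bar x$ satisfies (2), $\bar y_2(s)\ge0$, and $\bar y_{2i}(s)f_{2i}(s,\bar x_1,\bar x_2(s))=0$ for $i\ge1$;*

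*and for some weak\* summable $\rho$,*

(c) *$\bar x_1$ minimizes $L_1(x_1,\bar y_1)+\int\langle x_1,\rho(s)\rangle\,\sigma(ds)$ over $C_1$;*

(d) *for almost every $s$, $(\bar x_1,\bar x_2(s))$ minimizes $L_2(s,x_1,x_2,\bar y_2(s))-\langle x_1,\rho(s)\rangle$ over $E_1\times C_2$.*

Given $E_1$ and $E_2$, we say that *the equivalence holds over $\sigma$* if, in every program built on these spaces, the saddle points of $L$ are exactly the pairs $(\bar x,\bar y)$ satisfying (a)–(d). The main theorem of Rockafellar–Wets (1975) asserts this for finite dimensional $E_1,E_2$ and every $\sigma$. Like that theorem, our results concern the description of saddle points and not their existence.

The finite dimensional theory has since been carried to general multistage problems [Pennanen–Perkkiö (2018, 2022)], and the two-stage theory to separable reflexive spaces [Geiersbach–Wollner (2021)]. The underlying rule for subdifferentiating an integral is classical in separable Banach spaces [Strassen (1965), Ioffe–Levin (1972)]. Non-separable spaces have been treated by means of liftings [Levin (1975)].

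The difficulty without separability is that (d) calls for a *single* exceptional set. If the exceptional set may depend on the competing decision, the rule is valid in every Banach space [Neumann (1977), Cascales–Kadets–Rodríguez (2011)]. The two versions coincide when the density of the space is less than the additivity of the measure [Mordukhovich–Sagara (2018, Proposition 2.7)]. In Asplund spaces true selectors exist, and they give the rule up to a weak\* closure [Cascales–Kadets–Rodríguez (2011), Mordukhovich–Sagara (2018, Proposition 2.4)]. A closure, however, does not yield (c). Theorem 3.1 in the arXiv version of Mordukhovich–Sagara equates the two versions in every Banach space. Only one inclusion is argued there, and our examples show that the other can fail.

Theorem 1 determines all pairs $E_1,E_2$ for which the equivalence holds over every probability space. The other results take $E_2$ separable and $\sigma$ complete. Theorem 2 proves the equivalence for a class of spaces $E_1$ of unrestricted density, closed under extensions, and gives an obstruction that applies to all Banach spaces. Together these yield an exact criterion when $E_1$ has a Markushevich basis; we do not obtain one for arbitrary $E_1$. The obstruction occurs even in an Asplund space. In section 4 the measure is fixed, and Theorem 3 identifies the property of its null sets that governs all spaces up to a given density.

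The sufficiency half of Theorem 1 adapts a known recursion. To our knowledge, the three criteria and the extension to the class in Theorem 2 are new.

## 2. The Lagrangian

We first reduce the saddle point property to a question about linear operators. Write $E=E_1$. A *sublinear integrand* is a function $q:S\times E\to R$ that is continuous and sublinear in $u$ for every $s$, and measurable and summable in $s$ for every $u$. Put

$$Q(u)=\int q(s,u)\,\sigma(ds),\qquad K(s)=\{p\in E^*\mid p\le q(s,\cdot)\}.$$

Each $K(s)$ is non-empty and weak\* compact. Let $\mathcal T(q)$ be the set of linear maps $T:E\to L^1(\sigma)$ such that, for each $u$, $Tu\le q(\cdot,u)$ a.s. We call $T$ *exact* if there is a function $\rho$, with $\rho(s)\in K(s)$ for every $s$, such that $\langle u,\rho(\cdot)\rangle$ is a measurable version of $Tu$ for each $u$.

If $T\in\mathcal T(q)$ and $u_k\to u$, then

$$|Tu_k-Tu|\le\max\{q(\cdot,u_k-u),\,q(\cdot,u-u_k)\}\to0\quad\text{a.s.}\tag{5}$$

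Two members of $\mathcal T(q)$ that agree on a set therefore agree on its closed span. Likewise, for any $\rho:S\to E^*$, the vectors $u$ with $\langle u,\rho(\cdot)\rangle=Tu$ a.s. form a closed subspace.

The first proposition is the known operator form of Strassen's theorem [cf. Valadier (1972), Neumann (1977)].

**Proposition 1.** *The set $\mathcal T(q)$ is non-empty and compact for pointwise weak convergence. Every linear functional $v\le Q$ has the form $v(u)=\int Tu\,d\sigma$ with $T\in\mathcal T(q)$.*

*Proof.* The set $\mathcal T(q)$ is closed in the product of the order intervals $[-q(\cdot,-u),q(\cdot,u)]$, and these are weakly compact in $L^1$.

By the Hahn–Banach theorem there are linear functionals $v\le Q$. Each extends from the constants to a linear functional $\ell$ on the simple functions $z:S\to E$, with $\ell(z)\le\int q(s,z(s))\,\sigma(ds)$. The additive set function $B\mapsto\ell(1_Bu)$ lies between $-\int_Bq(\cdot,-u)\,d\sigma$ and $\int_Bq(\cdot,u)\,d\sigma$. It therefore has a density $Tu$, and this defines $T$. ∎

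**Proposition 2.** *A pair satisfying the basic Kuhn–Tucker conditions is a saddle point of $L$. The converse is true if $E_2$ is separable and, for every sublinear integrand $q$, all members of $\mathcal T(q)$ are exact.*

*Proof.* Saddle points lie in $X_0\times Y_0$. For $\bar x\in X_0$, the function $L(\bar x,\cdot)$ is affine on the cone $Y_0$. It is bounded above exactly when $\bar x$ is feasible, and its maximizers are then given by complementary slackness. Thus (a) and (b) express the maximization half of the saddle point property. Inserting $x_2(s)$ in (d), integrating, and adding (c) gives the minimization half.

Now let $(\bar x,\bar y)$ be a saddle point. We may suppose that $\bar x_2(s)\in C_2$ and $\bar y_2(s)\ge0$ everywhere. Put

$$h(u)=L_1(\bar x_1+u,\bar y_1)-L_1(\bar x_1,\bar y_1),$$

$$H(s,u,z)=L_2(s,\bar x_1+u,z,\bar y_2(s))-L_2(s,\bar x_1,\bar x_2(s),\bar y_2(s)),$$

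and $g(s,u)=\inf_{z\in C_2}H(s,u,z)$. Let $(z_i)$ be dense in $C_2$. The summable functions $\min_{i\le k}H(\cdot,u,z_i)$ decrease to $g(\cdot,u)$, and each is attained by a simple recourse function. Hence

$$h(u)+\int g(s,u)\,\sigma(ds)\ge0\qquad\text{for }u\in C_1-\bar x_1.\tag{6}$$

Since $g(s,0)\le0$, it follows that $g(s,0)=0$ outside a measurable null set $N$. For $s\notin N$, convexity gives

$$-H(s,-u,\bar x_2(s))\le g(s,u)\le H(s,u,\bar x_2(s)).$$

Redefine $g$ as $0$ on $N$. Then $g$ is finite, convex and continuous in $u$, and summable in $s$. The decreasing limit $q(s,u)=\lim_k k\,g(s,u/k)$ lies between $-g(s,-u)$ and $g(s,u)$, and is a sublinear integrand.

Apply (6) to $u/k$ and use $kh(u/k)\le h(u)$. In the limit, $h+Q\ge0$ on $C_1-\bar x_1$. The sandwich form of the Hahn–Banach theorem gives a linear $v\le Q$ with $h+v\ge0$ on that set. By Proposition 1 and exactness, there is a weak\* summable $\rho$ with $\rho(s)\in K(s)$ and $\int\langle u,\rho\rangle\,d\sigma=v(u)$. This proves (c). Condition (d) holds because

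$$H(s,u,z)\ge q(s,u)\ge\langle u,\rho(s)\rangle\qquad\text{for all }s\notin N,\ u\in E,\ z\in C_2.\qquad∎$$

The next proposition will supply two of the converses.

**Proposition 3.** *Let $\sigma$ be complete and suppose that the equivalence holds over $\sigma$. Let $(g_j)_{j\in J}$ be a bounded family in $E^*$, and $v$ a point of its weak\* closure. Let $J(s)\subset J$ be non-empty sets such that each $j$ belongs to $J(s)$ a.s. Then every $e\in E$ with $\sup_j\langle e,g_j\rangle=\langle e,v\rangle=1$ can be assigned a null set $N(e)$ so that, for any such vectors $e_1,\dots,e_n$,*

$$\sup_{j\in J(s)}\langle e_1+\dots+e_n,g_j\rangle=n\qquad\text{for }s\notin N(e_1)\cup\dots\cup N(e_n).\tag{7}$$

*Proof.* Put $q(s,u)=\sup_{j\in J(s)}\langle u,g_j\rangle$. For fixed $u$, the supremum over $J$ is approached along a sequence, which a.s. lies entirely in $J(s)$. Hence $q(s,u)=\sup_{j\in J}\langle u,g_j\rangle\ge\langle u,v\rangle$ a.s.

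The unconstrained program with $f_{10}=-v$ and $f_{20}(s,x_1,x_2)=q(s,x_1)$ thus has a saddle point at $0$. Condition (c) gives $\int\langle u,\rho\rangle\,d\sigma=\langle u,v\rangle$ for all $u$. Condition (d) gives $\rho(s)\le q(s,\cdot)$ outside a null set $N$.

For $e$ as in the statement, $\langle e,\rho\rangle$ is at most $1$ a.s. and has integral $1$. Take $N(e)=N\cup\{s\mid\langle e,\rho(s)\rangle\ne1\}$. ∎

## 3. The Kuhn–Tucker conditions

A set will be called *small* if its cardinality is at most $\aleph_1$. A recursion of length $\omega_1$ was used to produce measurable selectors by Cascales–Kadets–Rodríguez (2009). We need a form of it that follows a prescribed operator.

**Proposition 4.** *Let $T\in\mathcal T(q)$ and let $A\subset E$ be small. There is a function $\rho$, with $\rho(s)\in K(s)$ for every $s$, such that $\langle e,\rho(\cdot)\rangle$ is a measurable version of $Te$ for each $e\in A$. If no other member of $\mathcal T(q)$ agrees with $T$ on $A$, then $\langle u,\rho(\cdot)\rangle=Tu$ a.s. for every $u\in E$.*

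*Proof.* List $A\cup\{0\}$ as $(e_\alpha)_{\alpha<\omega_1}$, allowing repetitions. Starting from $q^0=q$, we construct decreasing sublinear integrands $q^\alpha$ with $T\in\mathcal T(q^\alpha)$. At a limit ordinal, take the infimum of the countably many preceding ones.

Given $q^\alpha$, choose a measurable version $t_\alpha$ of $Te_\alpha$ such that $-q^\alpha(s,-e_\alpha)\le t_\alpha(s)\le q^\alpha(s,e_\alpha)$ for every $s$. Set

$$q^{\alpha+1}(s,u)=\inf_{\lambda\in R}\{q^\alpha(s,u+\lambda e_\alpha)-\lambda t_\alpha(s)\}.$$

This function is sublinear in $u$ and lies between $-q^\alpha(s,-u)$ and $q^\alpha(s,u)$. Rational $\lambda$ suffice in the infimum, so it is a sublinear integrand and $T\in\mathcal T(q^{\alpha+1})$. Moreover,

$$q^{\alpha+1}(s,\pm e_\alpha)\le\pm t_\alpha(s).\tag{8}$$

For each $s$, the corresponding sets $K^\alpha(s)$ are compact, non-empty and nested. Choose $\rho(s)$ in their intersection. By (8), $\langle e_\alpha,\rho(s)\rangle=t_\alpha(s)$ for all $s$ and $\alpha$.

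For the last assertion, fix $u$. The infimum $m$ of the numbers $\int q^\beta(\cdot,u)\,d\sigma$ is attained at some index $\alpha$, because countable subsets of $\omega_1$ are bounded. By the Hahn–Banach theorem and Proposition 1, the nested compact sets

$$\Big\{T'\in\mathcal T(q^\beta)\ \Big|\ \int T'u\,d\sigma\ge m\Big\}$$

are non-empty. A common element agrees with $T$ on $A$ by (8), so it is $T$. Hence $Tu=q^\alpha(\cdot,u)\ge\langle u,\rho\rangle$ a.s. The same argument for $-u$ gives equality. ∎

**Theorem 1.** *The equivalence holds over every probability space if and only if $E_1$ has density at most $\aleph_1$ and $E_2$ is separable.*

*Proof.* If $E$ has a small dense subset $A$, Proposition 4 and (5) show that every $T\in\mathcal T(q)$ is exact. Sufficiency then follows from Proposition 2.

Suppose that $E_2$ is not separable. Give $S=E_2^*$ the $\sigma$-algebra generated by the evaluations. Restrict the unit mass at $0$ to it, and pass to the completion. Consider the unconstrained program with $f_{10}=0$ and $f_{20}(s,x_1,x_2)=\langle x_2,s\rangle$. Recourse functions are separably valued, so each costs zero a.s., and $0$ is a saddle point. But every set of probability one contains the annihilator of a countable set, and hence some $s\ne0$. For such $s$ the minimum in (d) does not exist.

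Suppose finally that the density of $E$ exceeds $\aleph_1$. Let $S$ be the collection of non-empty finite subsets of $E^*$, and put $q(s,u)=\max_{p\in s}\langle u,p\rangle$. Let $\Sigma$ be generated by the functions $q(\cdot,u)$, and let $\sigma$ be the restriction to $\Sigma$ of the unit mass at the point $\{0\}$. Each $q(\cdot,u)$ vanishes a.s. The unconstrained program with $f_{10}=0$ and $f_{20}=q(s,x_1)$ therefore has a saddle point at $0$.

Assume that (d) holds. Then $\rho(s)\in\operatorname{conv}s$ for all $s$ outside a null set $N\in\Sigma$. Every measurable function on $S$ is determined by the values of $q(s,\cdot)$ on a countable set. Let $D_0$ be such a set for $1_N$. Since $\{0\}\notin N$, we have $s\notin N$ whenever $s\subset D_0^\perp$. For each $u$, choose a closed separable subspace $V(u)$ containing $u$ and $D_0$, such that the restriction of $q(s,\cdot)$ to $V(u)$ determines $\langle u,\rho(s)\rangle$.

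We now make a free-set choice in the manner of Kuratowski (1951). Take a small set $D$ that lies in no separable subspace. By the density assumption, there is a vector $w$ outside the closed span of $\bigcup_{u\in D}V(u)$. Then take $u_1,u_2\in D$ linearly independent modulo $V(w)$. The Hahn–Banach theorem provides

$$p_1,p_2\in V(w)^\perp\ \text{ with }\langle u_i,p_j\rangle=\delta_{ij},\qquad r\in V(u_1)^\perp\cap V(u_2)^\perp\ \text{ with }\langle w,r\rangle=1.$$

Put $p_0=0$. For each non-constant triple $\varepsilon=(\varepsilon_0,\varepsilon_1,\varepsilon_2)$ of zeros and ones, let

$$s_\varepsilon=\{p_i+\varepsilon_ir\mid i=0,1,2\}.$$

Then $s_\varepsilon\notin N$, so $\rho(s_\varepsilon)=\sum_i\lambda_i(p_i+\varepsilon_ir)$ with weights summing to one. Consequently

$$\langle u_1,\rho(s_\varepsilon)\rangle=\lambda_1,\qquad\langle u_2,\rho(s_\varepsilon)\rangle=\lambda_2,\qquad\langle w,\rho(s_\varepsilon)\rangle=\sum_i\varepsilon_i\lambda_i.$$

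On $V(u_1)$ and $V(u_2)$ we have $q(s_\varepsilon,\cdot)=\max_ip_i$, and on $V(w)$ we have $q(s_\varepsilon,\cdot)=\max\{0,r\}$. Hence neither the weights nor the number $\sum\varepsilon_i\lambda_i$ depends on $\varepsilon$. The three triples with a single $1$ show that this number and all the weights equal $1/3$. The triple $(1,1,0)$ then gives $2/3$, a contradiction. ∎

In finite dimensions a weak\* summable function belongs to $\mathscr L^1$, so Theorem 1 contains the theorem of Rockafellar and Wets.

The last construction used an incomplete measure. For complete measures the boundary lies elsewhere, and two definitions are needed to describe it.

We call $E$ *layered* if there are subsets $\Gamma_j$, indexed by the ordinals $j$ below a countable ordinal $\eta$, with the following properties. Writing $Z_j$ for the closed span of $\bigcup_{i<j}\Gamma_i$, one has $Z_\eta=E$, and

$$\{e\in\Gamma_j\mid\langle e,p\rangle\ne0\}\ \text{ is small for every }p\in Z_j^\perp,\ j<\eta.\tag{9}$$

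With a single layer, this already includes the spaces of density at most $\aleph_1$. It also includes the weakly compactly generated spaces, in particular the reflexive ones: such a space is the closed span of a set on which every functional has countable support [Amir–Lindenstrauss (1968)]. If a closed subspace and the corresponding quotient are layered, so is $E$, as one sees by lifting the layers of the quotient.

A *James sequence of length $\omega_2$* consists of vectors $u_\beta\in E$ and uniformly bounded functionals $p_\alpha\in E^*$, for $\alpha,\beta<\omega_2$, such that

$$\langle u_\beta,p_\alpha\rangle=1\ \text{ if }\beta<\alpha,\qquad\langle u_\beta,p_\alpha\rangle=0\ \text{ if }\beta\ge\alpha.\tag{10}$$

This is a long form of the array by which James (1964) detects non-reflexivity.

We must first pass from functionals to operators in (9). The argument is related to those by which Talagrand (1981) and Argyros–Bourgain–Zachariades (1984) find large copies of $\ell^1$.

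**Proposition 5.** *Suppose that (9) holds. If $T,T'\in\mathcal T(q)$ agree on $Z_j$, then they differ only on a small subset of $\Gamma_j$.*

*Proof.* Let $m$ be the essential supremum of the functions $|Tu-T'u|$ with $\|u\|\le1$. It is the supremum of countably many of them, so $m(s)\le2\sup_{\|u\|\le1}q(s,u)<\infty$ a.s. Put $Uu=(Tu-T'u)/(1+m)$. For each $g\in L^1$, the functional $u\mapsto\int g\,Uu\,d\sigma$ belongs to $Z_j^\perp$ and has norm at most $\|g\|_1$.

Suppose that $Ue_\alpha\ne0$ for distinct $e_\alpha\in\Gamma_j$, $\alpha<\omega_2$. Let $\varphi_\alpha$ be a version of $Ue_\alpha/\|e_\alpha\|$ with $|\varphi_\alpha|\le1$, and let $\Sigma_\alpha$ be generated by the $\varphi_\beta$ with $\beta<\alpha$. Denote by $a_\alpha$ and $b_\alpha$ the conditional expectations of $\varphi_\alpha$ and $\varphi_\alpha^2$ given $\Sigma_\alpha$.

When $\alpha$ has cofinality $\omega_1$, both are $\Sigma_\beta$-measurable for some $\beta<\alpha$. Such $\alpha$ form a stationary subset of $\omega_2$. By Fodor's pressing-down lemma, one $\beta$ serves for all $\alpha$ in a set $W$ of cardinality $\aleph_2$.

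The $\sigma$-algebra $\Sigma_\beta$ is generated by a small algebra of sets. For each $B$ in that algebra, (9) shows that $\int_Ba_\alpha\,d\sigma=\int_B\varphi_\alpha\,d\sigma$ vanishes for all but a small set of $\alpha\in W$. After discarding a small set, we may thus assume that $a_\alpha=0$ for all $\alpha\in W$.

For finite $F\subset W$, put $g_F=\prod_{\alpha\in F}(1+\varphi_\alpha)\ge0$. Condition successively on the $\Sigma_\alpha$, $\alpha\in F$, from the largest index down. Since $a_\alpha=0$ and $b_\alpha$ is $\Sigma_\beta$-measurable, we obtain

$$\int g_F\,d\sigma=1,\qquad\int g_F\varphi_\alpha\,d\sigma=\int b_\alpha\,d\sigma=\int\varphi_\alpha^2\,d\sigma>0\quad(\alpha\in F).$$

As $F$ increases, the functionals $u\mapsto\int g_F\,Uu\,d\sigma$ have a weak\* cluster point in $Z_j^\perp$. It is non-zero at every $e_\alpha$ with $\alpha\in W$, contrary to (9). ∎

Recall that a *Markushevich basis* is a biorthogonal system $(e_\gamma,e_\gamma^*)$ in which the $e_\gamma$ span a dense subspace and the $e_\gamma^*$ separate points.

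**Theorem 2.** *Let $E_2$ be separable. Each of the following statements implies the next.*

(i) *$E_1$ is layered.*

(ii) *The equivalence holds over every complete probability space.*

(iii) *$E_1$ has no James sequence of length $\omega_2$.*

*If $E_1$ has a Markushevich basis $(e_\gamma,e_\gamma^*)$, then all three are equivalent to:*

(iv) *For every $p\in E_1^*$, the support $\{\gamma\mid\langle e_\gamma,p\rangle\ne0\}$ is small.*

*Proof.* **(i) implies (ii).** By Proposition 2, it is enough to show that every $T\in\mathcal T(q)$ is exact. Call a *cell* the set of all members of $\mathcal T(q)$ that agree with a given member on a given small set. Cells are non-empty and compact, so the intersection of a small decreasing chain of cells is again a cell.

We claim that a cell $\mathcal C$ whose members agree on $Z_j$ contains a cell whose members agree on $Z_{j+1}$. Suppose not, and fix $T^0\in\mathcal C$. We construct decreasing cells $\mathcal C_\alpha\subset\mathcal C$ for $\alpha<\omega_2$, taking intersections at limit ordinals. By (5), two members of $\mathcal C_\alpha$ differ at some $e_\alpha\in\Gamma_j$. One of them, say $T'$, differs there from $T^0$. Let $\mathcal C_{\alpha+1}$ consist of the members of $\mathcal C_\alpha$ that take the value $T'e_\alpha$ at $e_\alpha$.

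The vectors $e_\alpha$ are distinct. By compactness all the $\mathcal C_\alpha$ have a common member, and it differs from $T^0$ at $\aleph_2$ points of $\Gamma_j$. This contradicts Proposition 5 and proves the claim.

By induction up to $\eta$, every cell contains a cell with just one member. That member is exact, by Proposition 4 and the completeness of $\sigma$. We have thus proved the case $j=0$ of the following statement.

$(R_j)$ *For every sublinear integrand $q$, every $T\in\mathcal T(q)$ and every small $A\subset E$, some exact member of $\mathcal T(q)$ agrees with $T$ on $A\cup Z_j$.*

Let $0<j\le\eta$, and assume $(R_i)$ for all $i<j$. We first find exact operators $T_k\in\mathcal T(q)$ such that

$$\text{for each }e\in A\cup\bigcup_{i<j}\Gamma_i,\qquad T_ke=Te\ \text{ for all but finitely many }k.\tag{11}$$

If $j$ is a limit ordinal, apply $(R_i)$ along a sequence of indices increasing to $j$. If $j=i+1$, start from $A_1=A$. Let $T_k$ be exact and agree with $T$ on $A_k\cup Z_i$, and put

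$$A_{k+1}=A_k\cup\{e\in\Gamma_i\mid T_ke\ne Te\}.$$

This set is small by Proposition 5. For each $e\in\Gamma_i$, at most one $k$ has $T_ke\ne Te$, so (11) holds.

Let $\rho_k$ represent $T_k$, and put $q'(s,u)=\limsup_k\langle u,\rho_k(s)\rangle$. This is a sublinear integrand with $q'\le q$. For $e$ as in (11), we have $q'(\cdot,\pm e)=\pm Te$ a.s. Hence every member of $\mathcal T(q')$ agrees with $T$ on $A\cup Z_j$. By Proposition 1 and $(R_0)$, one of them is exact for $q'$, and so also for $q$. This proves $(R_j)$. The statement $(R_\eta)$ says that $T$ itself is exact.

**(ii) implies (iii).** Suppose that (10) holds. Let

$$S=J=\{(a,c)\mid a<\omega_1\le c<\omega_2\},$$

with the product order. Countable unions of bounded subsets of $S$ are bounded. We obtain a complete probability space by giving the bounded sets measure $0$ and their complements measure $1$.

Put $g_{(a,c)}=p_a+p_c-p_{\omega_1}$. Then

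$$\langle u_\beta,g_{(a,c)}\rangle=\begin{cases}1&\text{if }\beta<a\text{ or }\omega_1\le\beta<c,\\0&\text{otherwise.}\end{cases}$$

A weak\* cluster point $v$ of this net has $\langle u_\beta,v\rangle=1$ for all $\beta$. For $s=(a,c)$, let

$$J(s)=\{(a',c')\in J\mid a'\le a\ \text{ or }\ c'\le c\}.$$

A given $(a',c')$ fails to lie in $J(s)$ only for $s$ in a bounded set. If (ii) holds, Proposition 3 therefore supplies bounded sets $N(u_\beta)$.

Choose $c\in[\omega_1,\omega_2)$ above the second coordinates of all points of $\bigcup_{\beta<\omega_1}N(u_\beta)$. Then choose $a<\omega_1$ above the first coordinates of all points of $N(u_c)$. The state $s=(a,c)$ lies outside $N(u_a)\cup N(u_c)$. Yet $\langle u_a+u_c,g_j\rangle\le1$ for every $j\in J(s)$, which contradicts (7).

**The case of a basis.** Clearly (iv) implies (i), with one layer. To derive (iv) from (iii), we raise by one cardinal an argument known for Corson's property (C) [cf. Vanderwerff–Whitfield–Zizler (1994)].

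The functionals with small support form a subspace $G$ of $E^*$. It contains the $e_\gamma^*$, so it is weak\* dense. If (iv) fails, $G$ is not weak\* closed. By the Banach–Dieudonné theorem, its unit ball $G_1$ then has a weak\* closure point $v\notin G$.

On any small set of indices, some member of $G_1$ has the same coordinates as $v$. Indeed, approximate $v$ within $1/n$ on each finite subset, and take a cluster point. The approximants form a small family, so the union of their supports is small.

Recursively for $\alpha<\omega_2$, choose $p_\alpha\in G_1$ with the same coordinates as $v$ at all $\gamma_\beta$, $\beta<\alpha$. Then choose $\gamma_\alpha$ in the support of $v$ but outside the supports of all $p_\beta$, $\beta\le\alpha$. The vectors $u_\alpha=e_{\gamma_\alpha}/\langle e_{\gamma_\alpha},v\rangle$ satisfy (10), so (iii) fails. ∎

Completeness thus makes a real difference. For the Hilbert space $E_1=\ell^2(\omega_2)$ and separable $E_2$, the equivalence holds over every complete probability space, but not over every probability space.

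**Corollary A.** *Let $E_2$ be separable, and let $\Omega$ be a compact Hausdorff space. Statement (ii) of Theorem 2 holds*

1. *for $E_1=C(\Omega)$, whenever $\Omega$ is scattered of countable height;*
2. *for the space $E_1=M(\Omega)$ of Radon measures, if and only if every family of mutually singular Radon probabilities on $\Omega$ is small;*
3. *for $E_1=C[0,\xi]$, with $\xi$ an ordinal, if and only if $\xi<\omega_2$.*

*Proof.* 1. Let $Z_j$ consist of the functions vanishing on the derived set $\Omega^{(j)}$. Then $Z_{j+1}/Z_j$ is $c_0(\Omega^{(j)}\setminus\Omega^{(j+1)})$. At a limit ordinal $j$, compactness shows that $\bigcup_{i<j}Z_i$ is dense in $Z_j$. Lifting the unit vectors of these quotients gives the layers.

2. The space $M(\Omega)$ is the $\ell^1$-sum of the weakly compactly generated spaces $L^1(\mu)$, where $\mu$ runs through a maximal mutually singular family. If that family is small, the union of the corresponding Amir–Lindenstrauss sets is a single layer. On the other hand, $\aleph_2$ mutually singular probabilities $u_\beta$ span $\ell^1(\omega_2)$, and the Hahn–Banach theorem gives (10).

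3. If $\xi<\omega_2$, the density is at most $\aleph_1$. Otherwise, take for $u_\beta$ the indicator of $(\beta,\xi]$ and for $p_\alpha$ the evaluation at $\alpha$. ∎

The space $C[0,\omega_2]$ is Asplund. The existence of measurable selectors, even together with the subdifferential rule up to closure, is therefore not enough for the Kuhn–Tucker conditions.

## 4. Equilibrium prices

Rockafellar and Wets interpret $\langle u,\rho(s)\rangle$ as the price attached to a revision $u$ of the first decision after $s$ has been observed. An operator $T$ also prices revisions, but it guarantees only that each revision named in advance is almost surely unprofitable. Condition (d) requires that in almost every state no revision at all be profitable.

For a given probability space, the passage from the first kind of price to the second depends on whether the exceptional states of finite bundles can be charged to single commodities. For an infinite cardinal $\kappa$, consider this property of $\sigma$.

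$P(\kappa)$: *Whenever a null set $M_F$ is assigned to each non-empty finite $F\subset\kappa$, there are null sets $N_\gamma$, $\gamma<\kappa$, such that $M_F\subset\bigcup_{\gamma\in F}N_\gamma$ for every $F$.*

**Theorem 3.** *Let $\sigma$ be complete and $E_2$ separable. If $\sigma$ has $P(\kappa)$, the equivalence holds over $\sigma$ for every $E_1$ of density at most $\kappa$. If $\sigma$ does not have $P(\kappa)$, it fails over $\sigma$ for every $E_1$ containing an isomorphic copy of $\ell^1(\kappa)$.*

*Proof.* Assume $P(\kappa)$. Let $(e_\gamma)_{\gamma<\kappa}$ be dense in $E$, let $T\in\mathcal T(q)$, and let $t_\gamma$ be a version of $Te_\gamma$. Let $M_F$ be the null set where

$$\sum_{\gamma\in F}\lambda_\gamma t_\gamma(s)\le q\Big(s,\sum_{\gamma\in F}\lambda_\gamma e_\gamma\Big)$$

fails for some rational coefficients. Outside $M_F$ the inequality holds for all real coefficients. By the Hahn–Banach theorem, some $p\in K(s)$ then has $\langle e_\gamma,p\rangle=t_\gamma(s)$ for all $\gamma\in F$.

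Take the sets $N_\gamma$ given by $P(\kappa)$. For fixed $s$, every non-empty finite subset $F$ of $\{\gamma\mid s\notin N_\gamma\}$ has $s\notin M_F$. By compactness there is $\rho(s)\in K(s)$ such that

$$\langle e_\gamma,\rho(s)\rangle=t_\gamma(s)\qquad\text{whenever }s\notin N_\gamma.$$

By (5) and completeness, $T$ is exact, and Proposition 2 applies.

Conversely, suppose that the equivalence holds and that $(e_\gamma)_{\gamma<\kappa}\subset E$ is equivalent to the unit vector basis of $\ell^1(\kappa)$. Let $J$ be the collection of finite subsets of $\kappa$. There are uniformly bounded functionals $g_j$ with $\langle e_\gamma,g_j\rangle=1_j(\gamma)$. As $j$ increases, they have a cluster point $v$ with $\langle e_\gamma,v\rangle=1$ for all $\gamma$.

Given null sets $M_F$, put

$$J(s)=\{j\in J\mid s\notin M_F\text{ for every non-empty }F\subset j\}.$$

This collection contains the empty set, and contains each $j$ a.s. If $s\in M_F$, no member of $J(s)$ includes $F$. Then (7) fails for the vectors $e_\gamma$, $\gamma\in F$. Proposition 3 therefore gives $M_F\subset\bigcup_{\gamma\in F}N(e_\gamma)$. ∎

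**Corollary B.** *Let $\sigma$ be complete. Property $P(\kappa)$ holds if every union of fewer than $\kappa$ null sets is null. It fails if some set of fewer than $\kappa$ points, each of them null, is not null. Consequently, for separable $E_2$, the equivalence holds over $\sigma$ for all Banach spaces $E_1$ if and only if the union of all null sets is null.*

*Proof.* In the first case, let $N_\gamma$ be the union of the $M_F$ with $\max F=\gamma$.

In the second case, take a non-null set $\{s_\xi\mid\xi<\theta\}$ of null points, of least cardinality $\theta$. Then $\theta^+\le\kappa$. For each $\gamma<\theta^+$, fix an injection $\iota_\gamma:\gamma\to\theta$. The sets

$$M_{\{\beta,\gamma\}}=\{s_\xi\mid\xi\le\iota_\gamma(\beta)\},\qquad\beta<\gamma<\theta^+,$$

are null by the minimality of $\theta$. Let all other $M_F$ be empty.

Given any null sets $N_\gamma$, each omits some $s_\xi$. Hence there is one $\xi$ for which $W=\{\gamma<\theta^+\mid s_\xi\notin N_\gamma\}$ has cardinality $\theta^+$. Choose $\gamma\in W$ with $\theta$ predecessors in $W$. One of them, $\beta$, has $\iota_\gamma(\beta)\ge\xi$. Then $s_\xi$ belongs to $M_{\{\beta,\gamma\}}$ but not to $N_\beta\cup N_\gamma$.

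The last assertion follows from these two cases and Theorem 3. ∎

We conclude with the commodity spaces of the kind introduced into equilibrium theory by Bewley (1972) and Mas-Colell (1975). Write $\mathfrak c=2^{\aleph_0}$.

**Corollary C.** *Let $E_1$ be $\ell^\infty$, $L^\infty[0,1]$ or $M[0,1]$, and let $E_2$ be separable.*

1. *The equivalence holds over a complete $\sigma$ if and only if $\sigma$ has $P(\mathfrak c)$.*
2. *It holds over all probability spaces if and only if the continuum hypothesis is true. The same is so if only complete spaces are admitted.*
3. *If ZFC is consistent, the equivalence over Lebesgue measure on $[0,1]$ can be neither proved nor refuted in ZFC.*

*Proof.* Each of these spaces has density $\mathfrak c$ and contains $\ell^1(\mathfrak c)$. In $M[0,1]$ the point masses span such a copy. In $\ell^\infty$, which embeds in $L^\infty[0,1]$, one uses an independent family of $\mathfrak c$ sets of integers. Assertion 1 now follows from Theorem 3.

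Under the continuum hypothesis, Theorem 1 applies. If $\mathfrak c>\aleph_1$, the countable–cocountable probability on $\omega_1$ is complete and fails $P(\mathfrak c)$ by Corollary B. This proves assertion 2.

The continuum hypothesis is consistent with ZFC. So is the existence of a set of $\aleph_1<\mathfrak c$ reals that is not Lebesgue null, as in the random real model [Bartoszyński–Judah (1995)]. The equivalence over Lebesgue measure is true in the first case and, by Corollary B, false in the second. ∎
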